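# Short proofs of correspondence and synthesis for action formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** The action formulae of French, Hales and Tay describe epistemic actions by tests, finite (possibly empty) choice, sequential execution and learning. Their main results concern the classes $\mathcal K$, $\mathcal K45$ and $\mathcal S5$ with finitely many agents. They state that every pointed action model of the class is $n$-bisimilar to an action formula, and that every goal has an action formula that achieves it whenever some refinement does. We give short semantic proofs of both results in all three classes. Correspondence rests on one lemma about the learning operator. Synthesis is then deduced from correspondence by one construction, without normal forms or any result of refinement modal logic. For $\mathcal S5$ we also replace the witness given in the arXiv version of the original paper, which fails for a public announcement.

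## 1 Introduction

An informative action changes what agents know, and dynamic epistemic logic usually represents such an action by an action model [3]. French, Hales and Tay [9] proposed to write actions as terms instead, built from a few operators with a direct reading. Two questions arise for such a language: which action models it describes, and whether one can compute a term that brings about a given state of knowledge.

**Example 1.1.** Ann and Bob are waiting to hear whether a flight is cancelled. We want Ann to know that it is cancelled, and Bob not to know this. That is possible only if the flight is cancelled and Bob does not yet know it. In every such situation the same action succeeds: Ann is told the status of the flight, while Bob sees her being told but cannot hear the message.

The main results of [9] answer both questions in each of $\mathcal K$, $\mathcal K45$ and $\mathcal S5$.

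* **Correspondence.** For every pointed action model of the class and every $n$, some action formula denotes an $n$-bisimilar action model.
* **Synthesis.** For every formula $\varphi$ there is an action formula $\alpha$ such that $[\alpha]\varphi$ and $\exists\varphi\to\langle\alpha\rangle\varphi$ are valid. Here $\exists\varphi$ says that some refinement in the class satisfies $\varphi$.

In [9] the two results are proved independently, class by class. Synthesis uses a different normal form in each class, together with the axioms of the matching refinement modal logic. In $\mathcal S5$ each result also needs a nested induction on three simultaneous claims.

We prove correspondence in $\mathcal S5$ by improving an approximation one agent at a time, so that the lemma needed for $\mathcal K45$ suffices. For synthesis we never decompose the goal. We turn any model of the goal into an action model, and apply correspondence. The resulting action formulae lie in a finite set, and we take the choice over that set. The only outside facts used are the two textbook facts stated in Section 2.

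Sections 2–4 recall the definitions and fix two conventions, on empty choice and on learning in $\mathcal S5$. Section 5 proves correspondence, Section 6 proves synthesis, and Section 7 discusses earlier work. We do not revisit the axiomatisations of [9].

## 2 Technical Preliminaries

Fix a countable set of atoms and a non-empty set of agents $A=\{1,\dots,m\}$. *Modal formulae* are built from atoms by $\neg$, $\wedge$ and $\Box_a$, and are interpreted as usual on Kripke models $M=(S,R,V)$. We write $sR_a$ for the set of $a$-successors of $s$.

The class of all Kripke models is $\mathcal K$. Those with transitive and Euclidean relations form $\mathcal K45$, and those with equivalence relations form $\mathcal S5$. A relation is transitive and Euclidean exactly when
$$t\in sR_a\quad\text{implies}\quad tR_a=sR_a. \tag{1}$$
Throughout, $\mathcal C$ is one of these three classes. Validity $\models$ and equivalence $\equiv$ are taken over $\mathcal C$.

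**Definition 2.1 (Action model).** An *action model* $\mathsf E$ is a non-empty set of points, with a relation $R_a$ for each agent and a formula $\mathrm{pre}(e)$ for each point $e$. We write $\mathsf E\in\mathcal{AM}_{\mathcal C}$ if the relations satisfy the conditions defining $\mathcal C$. We write $\mathsf E_T$ for $\mathsf E$ with a designated set of points $T$.

We allow infinite action models as an intermediate device. Those denoted by action formulae will be finite.

**Definition 2.2 (Execution).** The states of $M\otimes\mathsf E$ are the pairs $(w,e)$ with $M_w\models\mathrm{pre}(e)$. Its relations are defined coordinatewise, and $(w,e)$ has the atoms of $w$. We put $M_w\models[\mathsf E_T]\varphi$ if $\varphi$ holds at every state $(w,e)$ with $e\in T$. The dual operator is $\langle\mathsf E_T\rangle$.

The action model $\mathsf E\otimes\mathsf F$ consists of all pairs $(e,f)$, with coordinatewise relations and $\mathrm{pre}(e,f)=\langle\mathsf E_e\rangle\mathrm{pre}(f)$.

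Both products preserve the conditions defining $\mathcal C$. Rebracketing is an isomorphism from $(M\otimes\mathsf E)\otimes\mathsf F$ to $M\otimes(\mathsf E\otimes\mathsf F)$.

**Definition 2.3 ($n$-bisimilarity).** For states, $x\simeq_0y$ means that $x$ and $y$ have the same atoms. For action points, it means that $\mathrm{pre}(x)\equiv\mathrm{pre}(y)$. In both cases,
$$x\simeq_{n+1}y\quad\text{iff}\quad x\simeq_0y\ \text{ and }\ xR_a\simeq_n yR_a\text{ for all }a\in A.$$
For sets, $X\simeq_nY$ means that every member of either set is $n$-bisimilar to a member of the other. We write $\simeq_n^P$ if only the atoms in $P$ are compared.

These are equivalence relations, and $\simeq_{n+1}$ implies $\simeq_n$. They are unaffected by passing to a successor-closed submodel. We use two standard facts.

* **(F1)** If $x\simeq^P_ny$, then $x$ and $y$ agree on all modal formulae of modal depth at most $n$ with atoms in $P$ [4, Section 2.3].
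* **(F2)** If $\mathsf E$ is finite, and $\varphi$ and the preconditions of $\mathsf E$ are modal, then one can compute a modal formula equivalent to $[\mathsf E_T]\varphi$ [3].

**Lemma 2.4.** *Let $M\in\mathcal C$, and let $e\simeq_nf$ be points of action models $\mathsf E$ and $\mathsf F$. If $(w,e)$ is a state of $M\otimes\mathsf E$, then $(w,f)$ is a state of $M\otimes\mathsf F$ and $(w,e)\simeq_n(w,f)$.*

*Proof.* The preconditions are equivalent, so $(w,f)$ is a state with the same atoms. If $n>0$ and $(v,e')\in(w,e)R_a$, choose $f'\in fR_a$ with $e'\simeq_{n-1}f'$. By induction $(v,f')$ is a matching successor of $(w,f)$. The other direction is symmetric. ∎

**Definition 2.5 (Refinement).** $N_t$ is a *refinement* of $M_w$ if $t\,Z\,w$ for some relation $Z$ between the states of $N$ and of $M$ with the following property. Whenever $u\,Z\,v$, the two states have the same atoms, and for all $a\in A$ and $u'\in uR_a$ there is $v'\in vR_a$ with $u'\,Z\,v'$.

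## 3 Syntax

**Definition 3.1 (Formulae and action formulae [9]).** With $p$ an atom, $a\in A$ and $\emptyset\ne B\subseteq A$,
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_a\varphi\mid[\alpha]\varphi\mid\forall\varphi,\qquad
\alpha::={?\varphi}\mid\alpha\sqcup\alpha\mid\alpha;\alpha\mid L_B(\alpha,\alpha).$$

The four action operators are test, choice, sequential execution and learning. The duals of $[\alpha]$ and $\forall$ are $\langle\alpha\rangle$ and $\exists$. We abbreviate $L_B(\alpha,\alpha)$ to $L_B\alpha$, and $L_{\{a\}}$ to $L_a$. As in [9], $\bigsqcup\Delta$ is the choice over a finite set $\Delta$ of action formulae.

## 4 Semantics

Following [9], each action formula $\alpha$ denotes a finite action model $\tau(\alpha)\in\mathcal{AM}_{\mathcal C}$ with a designated set, and $[\alpha]\varphi$ means $[\tau(\alpha)]\varphi$. We put $M_w\models\exists\varphi$ if $\varphi$ holds in some refinement of $M_w$ that belongs to $\mathcal C$.

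In all three classes, $\tau(\alpha\sqcup\beta)$ is the disjoint union of $\tau(\alpha)$ and $\tau(\beta)$, with the union of their designated sets. Likewise $\tau(\alpha;\beta)=\tau(\alpha)\otimes\tau(\beta)$, with the product of their designated sets.

The construction in [9] forms an empty choice at points without successors, and so does ours. We let $\tau(\bigsqcup\emptyset)$ be $\tau(?\top)$ with no point designated (see Remark 6.7).

### 4.1 $\mathcal K$

**Definition 4.1 (Test and learning).** The model $\tau(?\varphi)$ has a designated point with precondition $\varphi$, and a point $\mathsf{skip}$ with precondition $\top$. For every agent, the only successor of either point is $\mathsf{skip}$.

Let $\tau(\alpha)=\mathsf F_T$. The model $\tau(L_B\alpha)$ adds to $\mathsf F$ two new points $r$ and $\mathsf{skip}$, both with precondition $\top$, and designates only $r$. For every agent, the only successor of $\mathsf{skip}$ is itself. We put $rR_b=T$ for $b\in B$, and $rR_b=\{\mathsf{skip}\}$ for $b\notin B$. For $\alpha\ne\beta$ we put $\tau(L_B(\alpha,\beta))=\tau(L_B(\alpha\sqcup\beta))$.

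### 4.2 $\mathcal K45$

A *proxy* of a point $t$ is a new point $\bar t$ with the same precondition. We write $\bar T=\{\bar t\mid t\in T\}$.

**Definition 4.2 (Test and learning).** These are as in $\mathcal K$, except that $\tau(L_B\alpha)$ also contains $\bar T$. For $b\in B$, the point $r$ and all the proxies have $\bar T$ as their set of $b$-successors. For $b\notin B$, the $b$-successors of $\bar t$ are those of $t$.

### 4.3 $\mathcal S5$

**Definition 4.3 (Test and learning).** The model $\tau(?\varphi)$ has the same two points as before, but all its relations are universal.

Let $\tau(\alpha\sqcup\beta)=\mathsf F_T$. The model $\tau(L_B(\alpha,\beta))$ adds only $\bar T$ to $\mathsf F$. For $b\in B$, the set $\bar T$ is a new $b$-class. For $b\notin B$, each $\bar t$ joins the $b$-class of $t$. The designated points are the proxies of the designated points of $\tau(\alpha)$.

For $b\notin B$, the definition printed in [9] omits the $b$-arrows between distinct proxies. Transitivity requires them when two points of $T$ are $b$-related. In the learning formulae that we construct, distinct points of $T$ lie in different summands of a disjoint union, so the two definitions agree.

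## 5 Correspondence

We begin with the lemma that handles both $\mathcal K45$ and $\mathcal S5$. It says that adding proxies is invisible to depth $n$, provided that $T$ already looks like a set of $a$-successors to that depth.

**Lemma 5.1.** *Let $\mathcal C$ be $\mathcal K45$ or $\mathcal S5$, and let $\mathsf F'$ be obtained from $\mathsf F_T$ by the learning construction for $B=\{a\}$. Put $x^\circ=x$ for $x$ in $\mathsf F$, and $\bar t^{\,\circ}=t$ for $t\in T$. Suppose that $T\simeq_nsR_a$ for a point $s$ of some model in $\mathcal{AM}_{\mathcal C}$. Then every $x\in\mathsf F\cup\bar T$, taken in $\mathsf F'$, is $n$-bisimilar to $x^\circ$, taken in $\mathsf F$.*

*Proof.* Write $R'$ for the relations of $\mathsf F'$. The set $\mathsf F\cup\bar T$ is closed under them. We show $x\simeq_kx^\circ$ by induction on $k\le n$. The preconditions agree, which settles $k=0$.

Assume the claim for some $k<n$, and let $b\in A$. Then $xR'_b\simeq_k(xR'_b)^\circ$, so it suffices to show that $(xR'_b)^\circ\simeq_kx^\circ R_b$. By construction these two sets are equal unless $b=a$ and $x$ is a proxy $\bar t$. In that case choose $u\in sR_a$ with $u\simeq_nt$. By (1),
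$$(\bar tR'_a)^\circ=T\simeq_ksR_a=uR_a\simeq_ktR_a.\qquad∎$$

**Definition 5.2 (The sets $\Delta_n$).** Let $\Phi$ be a finite set of modal formulae. We define $\Delta_n=\Delta_n(\Phi)$, starting from $\Delta_0=\{?\varphi\mid\varphi\in\Phi\}$. The members of $\Delta_{n+1}$ are the action formulae
$$?\varphi\,;\,L_1\beta_1\,;\,\cdots\,;\,L_m\beta_m\qquad\text{in }\mathcal K\text{ and }\mathcal K45,\tag{2}$$
$$L_m(\cdots L_2(L_1(\gamma,\beta_1),\beta_2)\cdots,\beta_m)\qquad\text{in }\mathcal S5,\tag{3}$$
where $\varphi\in\Phi$, $\gamma\in\Delta_n$, and each $\beta_a$ is the choice over a subset of $\Delta_n$.

Each $\Delta_n$ is finite and computable from $\Phi$ and $n$. Each of its members denotes a model with exactly one designated point, which we call its *root*.

**Proposition 5.3 (Correspondence).** *Let $\Phi$ be a finite set of modal formulae, and let $\mathsf E\in\mathcal{AM}_{\mathcal C}$, finite or not, have its preconditions in $\Phi$. For every $n$ and every point $s$ of $\mathsf E$, the root of some member of $\Delta_n(\Phi)$ is $n$-bisimilar to $s$.*

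*Proof.* We use induction on $n$. For $n=0$ take $?\mathrm{pre}(s)$.

For the step, choose for every point $t$ a formula $\alpha_t\in\Delta_n$ whose root is $n$-bisimilar to $t$. Put $\beta_a=\bigsqcup\{\alpha_t\mid t\in sR_a\}$, and let $T_a$ be the designated set of $\tau(\beta_a)$. Then $T_a\simeq_nsR_a$. We need a member of $\Delta_{n+1}$ whose root $r$ satisfies
$$\mathrm{pre}(r)\equiv\mathrm{pre}(s)\qquad\text{and}\qquad rR_a\simeq_nsR_a\ \text{ for all }a.\tag{4}$$

**$\mathcal K$ and $\mathcal K45$.** Take (2) with $\varphi=\mathrm{pre}(s)$. Let $r_0,\dots,r_m$ be the designated points of its factors, so that $r=(r_0,\dots,r_m)$. In the factor $\tau(L_a\beta_a)$ we have $r_aR_a\simeq_nT_a$. This holds by definition in $\mathcal K$, and by Lemma 5.1 in $\mathcal K45$.

In any action model $\langle\mathsf F_x\rangle\top\equiv\mathrm{pre}(x)$, so $\mathrm{pre}(r)\equiv\mathrm{pre}(s)$. Also $\langle\mathsf F_{\mathsf{skip}}\rangle\psi\equiv\psi$, because the states $(w,\mathsf{skip})$ form a successor-closed copy of the original Kripke model. Hence the tuples with $\mathsf{skip}$ in every coordinate other than $a$ form a successor-closed copy of $\tau(L_a\beta_a)$, up to equivalence of preconditions. The set $rR_a$ is the copy of $r_aR_a$. Thus $rR_a\simeq_nT_a\simeq_nsR_a$.

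**$\mathcal S5$.** Take (3) with $\gamma=\alpha_s$. That is, put $\gamma_0=\alpha_s$ and $\gamma_i=L_i(\gamma_{i-1},\beta_i)$. Let $r_i$ be the root of $\gamma_i$, taken in $\tau(\gamma_i)$. We show by induction on $i$ that
$$r_i\simeq_ns\qquad\text{and}\qquad r_iR_a\simeq_nsR_a\ \text{ for }1\le a\le i.$$
For $i=0$ this is the choice of $\alpha_s$.

For $i>0$, the model $\tau(\gamma_i)$ adds proxies for $T=\{r_{i-1}\}\cup T_i$, and $r_i$ is the proxy of $r_{i-1}$. Since $r_{i-1}\simeq_ns$ and $s\in sR_i$, we have $T\simeq_nsR_i$. Lemma 5.1 therefore gives
$$r_i\simeq_nr_{i-1}\simeq_ns,\qquad r_iR_i=\bar T\simeq_nT\simeq_nsR_i,$$
and, for $a<i$,
$$r_iR_a\simeq_n(r_iR_a)^\circ=r_{i-1}R_a\simeq_nsR_a.$$
The case $i=m$ yields (4). ∎

For a finite action model, take $\Phi$ to be its set of preconditions. Requiring these to be modal loses nothing. Action operators are removed by (F2), and refinement quantifiers by Corollary 6.5 below.

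**Corollary 5.4.** *Let $\mathsf E\in\mathcal{AM}_{\mathcal C}$ be finite with modal preconditions, let $s$ be one of its points, and let $\varphi$ be modal. Then $[\mathsf E_s]\varphi\equiv[\alpha]\varphi$ for some action formula $\alpha$.*

*Proof.* Apply Proposition 5.3 with $n$ the modal depth of $\varphi$, followed by Lemma 2.4 and (F1). ∎

**Example 5.5.** In $\mathcal S5$ with two agents, the public announcement of $p$ is a single reflexive point with precondition $p$. For $n=1$ our proof gives $L_2(L_1(?p,?p),?p)$.

The proof in the arXiv version of [9] gives $?p\,;L_1(?\top,?p)\,;L_2(?\top,?p)$ instead. Its root $(r_0,r_1,r_2)$ has the successor $(\mathsf{skip},r_1,r_2)$, whose precondition is valid. So it is not $1$-bisimilar to the announcement. The cause is that in $\mathcal S5$ prefixing a test does more than strengthen the precondition of the root: it also leaves an accessible untested copy of the root. Formula (3) avoids sequential execution altogether.

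## 6 Synthesis

Fix a finite set $P$ of atoms and a depth $n$. Given a Kripke model $N\in\mathcal C$, we build an action model whose execution reproduces $N$ to depth $n$. Its preconditions say that the current state can imitate a state of $N$ for a given number of steps.

In $\mathcal K$ this number simply decreases along each arrow. That is impossible in $\mathcal K45$ and $\mathcal S5$, because of (1). We therefore keep one counter for each agent. An $a$-arrow preserves the counter of $a$, and the other counters may fall one below it.

**Definition 6.1 (Preconditions).** For a state $t$ of $N$, let $\pi_t$ be the conjunction of the literals over $P$ that are true at $t$. For $\ell:A\to\mathbb N$ put
$$\chi(t,\ell)=\pi_t\wedge\bigwedge_{a\,:\,\ell(a)>0}\ \bigwedge_{u\in tR_a}\Diamond_a\,\chi(u,\ell(a)-1).$$
A number in the second argument stands for a constant function. Conjunctions are taken without repetition and in a fixed order.

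Let $\Sigma_0$ consist of the conjunctions that contain one literal for each atom of $P$. Let $\Sigma_{k+1}$ consist of the formulae $\pi\wedge\bigwedge_a\bigwedge_{\sigma\in\Gamma_a}\Diamond_a\sigma$ with $\pi\in\Sigma_0$ and $\Gamma_a\subseteq\Sigma_k$. These sets are finite, computable and independent of $N$. By induction on $k$, if $\max\ell\le k$ then $\chi(t,\ell)\in\Sigma_k$. In particular $\chi(t,\ell)$ is a finite formula even when $N$ is infinite.

**Definition 6.2 (The action model $\mathsf E^N$).** The points of $\mathsf E^N$ are the pairs $(t,\ell)$, where $t$ is a state of $N$ and $\ell:A\to\{0,\dots,n\}$ satisfies $\max\ell-\min\ell\le1$. The precondition of $(t,\ell)$ is $\chi(t,\ell)$. We put $(t,\ell)\,R_a\,(u,\ell')$ if $u\in tR_a$ and

* in $\mathcal K$, the function $\ell'$ is constant with value $\ell(a)-1$;
* in $\mathcal K45$ and $\mathcal S5$, $\ell'(a)=\ell(a)$.

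All the preconditions lie in $\Sigma_n$. The condition $\ell'(a)=\ell(a)$ is an equivalence relation, so imposing it preserves reflexivity, transitivity and the Euclidean property. Hence $\mathsf E^N\in\mathcal{AM}_{\mathcal C}$.

**Lemma 6.3.** *Let $M,N\in\mathcal C$, and let $(w,t,\ell)$ be a state of $M\otimes\mathsf E^N$. If $\min\ell\ge k$, then $(w,t,\ell)\simeq^P_kt$.*

*Proof.* We use induction on $k$.

**atoms.** The state $w$ satisfies $\chi(t,\ell)$, and hence $\pi_t$. This settles $k=0$. Now let $k>0$ and $a\in A$, and put $j=\ell(a)\ge k$.

**forth.** Let $(v,u,\ell')$ be an $a$-successor of $(w,t,\ell)$. Then $u\in tR_a$ and $\min\ell'\ge j-1\ge k-1$. By induction $(v,u,\ell')\simeq^P_{k-1}u$.

**back.** Let $u\in tR_a$. By the previous paragraph, it suffices to find some $a$-successor of the form $(v,u,\ell')$. Since $w$ satisfies $\chi(t,\ell)$, some $v\in wR_a$ satisfies $\chi(u,j-1)$. In $\mathcal K$ we take $(v,u,j-1)$.

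In $\mathcal K45$ and $\mathcal S5$, put $\ell'(a)=j$ and $\ell'(b)=j-1$ for $b\ne a$. The formula $\chi(u,\ell')$ differs from $\chi(u,j-1)$ only in its $\Diamond_a$-conjuncts. These are exactly the $\Diamond_a$-conjuncts of $\chi(t,\ell)$, because $uR_a=tR_a$. They hold at $w$, and so at $v$, because $vR_a=wR_a$. Thus $(v,u,\ell')$ is a state, and it is an $a$-successor of $(w,t,\ell)$. ∎

**Proposition 6.4 (Synthesis).** *Let $\upsilon=\bigsqcup\Delta_n(\Sigma_n)$. For every modal formula $\varphi$ of depth at most $n$ with atoms in $P$,*
$$\exists\varphi\equiv\langle\upsilon\rangle\varphi,$$
*and the action formula $\alpha=\upsilon\,;{?\varphi}$ satisfies $\models[\alpha]\varphi$ and $\models\exists\varphi\to\langle\alpha\rangle\varphi$.*

*Proof.* Let $M\in\mathcal C$, and let $N_t\models\varphi$ be a refinement of $M_w$ in $\mathcal C$, witnessed by $Z$. If $u\,Z\,v$, then $v$ satisfies $\pi_u$, and every $a$-successor of $u$ is $Z$-related to an $a$-successor of $v$. So by induction on $k$, the state $v$ satisfies $\chi(u,k)$ for all $k$. In particular $(w,t,n)$ is a state of $M\otimes\mathsf E^N$.

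By Proposition 5.3, some designated point $r$ of $\tau(\upsilon)$ is $n$-bisimilar to the point $(t,n)$ of $\mathsf E^N$. By Lemmas 2.4 and 6.3, $(w,r)$ is a state of $M\otimes\tau(\upsilon)$ and
$$(w,r)\simeq_n(w,t,n)\simeq^P_nt.$$
Hence $M_w\models\langle\upsilon\rangle\varphi$ by (F1).

Conversely, suppose that some state $(w,r)$ of $M\otimes\tau(\upsilon)$ satisfies $\varphi$. This model belongs to $\mathcal C$, and projection onto $M$ shows that at $(w,r)$ it is a refinement of $M_w$. So $M_w\models\exists\varphi$.

Finally, for any $M'\in\mathcal C$ the projection from $M'\otimes\tau(?\varphi)$ onto $M'$ is a bisimulation, because $\mathsf{skip}$ is always executable and is a successor of both action points. Hence $[\alpha]\psi\equiv[\upsilon][?\varphi]\psi\equiv[\upsilon](\varphi\to\psi)$ for modal $\psi$. Taking $\psi=\varphi$ gives $\models[\alpha]\varphi$. Taking $\psi=\neg\varphi$ gives $\langle\alpha\rangle\varphi\equiv\langle\upsilon\rangle\varphi\equiv\exists\varphi$. ∎

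**Corollary 6.5.** *From any formula $\varphi$ of Definition 3.1 one can compute an equivalent modal formula, and a quantifier-free action formula $\alpha$ with $\models[\alpha]\varphi$ and $\models\exists\varphi\to\langle\alpha\rangle\varphi$.*

*Proof.* Work from the inside out, including inside tests. Remove action operators by (F2). Remove each quantifier by the equivalence $\exists\psi\equiv\langle\upsilon\rangle\psi$, for suitable $P$ and $n$, followed by (F2). Then apply Proposition 6.4 to the resulting modal formula. ∎

The same proof applies if $\varphi$ contains operators $[\mathsf E_T]$ for finite $\mathsf E\in\mathcal{AM}_{\mathcal C}$.

In [9] the two conclusions are written with $\vdash$. After translation by $\tau$, provability in the sound and complete calculi for arbitrary action model logic recalled there is the same as validity. That change of notation is the only place where a proof system would enter.

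**Corollary 6.6.** *For $M\in\mathcal C$, we have $M_w\models\exists\varphi$ if and only if $M_w\models\langle\mathsf E_e\rangle\varphi$ for some point $e$ of a finite $\mathsf E\in\mathcal{AM}_{\mathcal C}$.*

*Proof.* From left to right, take a suitable designated point of $\tau(\alpha)$, with $\alpha$ from Corollary 6.5. From right to left, use the projection as in Proposition 6.4. ∎

**Remark 6.7.** Without the empty choice, every $\tau(\alpha)$ is serial. So any proof of correspondence needs the empty choice for points without successors, and our proof uses it only there.

Synthesis does not depend on this convention. In $\mathcal K$ and $\mathcal K45$, add to $\mathsf E^N$ a reflexive point with precondition $\bot$. Make it the only $a$-successor of each point that has no $a$-successor. This preserves (1) where it held, and leaves $M\otimes\mathsf E^N$ unchanged. Proposition 6.4 then holds with $\Sigma_n\cup\{\bot\}$ in place of $\Sigma_n$, and with only non-empty choices in Definition 5.2.

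## 7 Related work

The language, its semantics and the statements of correspondence and synthesis are due to French, Hales and Tay [9]. They build on the action models of Baltag, Moss and Solecki [3] and on the relational actions of van Ditmarsch [6]. Formula (2) is theirs, and our correspondence argument for $\mathcal K$ and $\mathcal K45$ condenses theirs. In particular, Lemma 5.1 abstracts the inner induction of their $\mathcal K45$ proof. What we add is formula (3), the counters of Definition 6.2, and the deduction of synthesis from correspondence. Ardeshir and Ramezanian [1] describe all finite $\mathcal K45$ action models in a different learning language, which includes recursion.

Action model synthesis was introduced by Hales [10], who proved it for $\mathcal K$; see also his thesis [11]. The synthesis proofs of [9] follow this work. They rely on normal forms and reduction axioms for refinement quantifiers from Bozzelli et al. [5] and from Hales, French and Davies [12]. The elimination of refinement quantifiers in Corollary 6.5 is known from that line of work. Here it is a consequence of the argument, whereas in [9] it is an ingredient. Van Ditmarsch, van der Hoek, Kooi and Kuijer [8] prove synthesis for arrow update models over $\mathcal K$, again through a normal form for the goal. Aucher [2] gives a related method for describing the events that lead from a given situation to a given goal.

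The idea of reading a refinement as an action model is due to van Ditmarsch and French [7], who use it for finite Kripke models (see also [5, Section 3.4]). For constant $\ell$, the formulae $\chi(t,\ell)$ are the familiar finite-depth characteristic formulae for simulation. The counters make these formulae usable as preconditions in $\mathcal K45$ and $\mathcal S5$, independently of the model on which the action is executed.

We simplify the proofs, but we do not obtain smaller actions. The action $\upsilon$ serves all goals with given atoms and depth at once, and its size grows non-elementarily with the depth. A construction guided by the goal can be much smaller.
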